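# Gradients Tend to Zero in an Adaptively Scaled Nonmonotone Modified BFGS Algorithm with Shift Exponent at Most 1/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone modified BFGS algorithm of Amini, Bahrami and Amiri uses a secant shift $\overline C\|g_k\|^\mu$ and a free scaling parameter $\tau$. Its convergence theorem gives $\liminf\|g_k\|=0$ on bounded level sets. We give an explicit adaptive choice of $\tau$ and leave the rest of the algorithm unchanged. Suppose that the objective function is bounded below and has a Lipschitz gradient on the initial level set, which may be unbounded. With this choice, $\lim\|g_k\|=0$ if $0<\mu\le 1/8$. For every $\mu>0$, we obtain $\lim\min\{\|g_k\|,\|g_{k+1}\|\}=0$ and $\min_{j\le k}\|g_j\|=O(k^{-1/(2+4\mu)})$. The constant $1/8$ is sharp for this class of functions: if $\mu>1/8$ and the dimension is large enough, no deterministic rule for $\tau$ based on the computed data guarantees $\lim\|g_k\|=0$.

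*2020 Mathematics Subject Classification.* 90C30; 90C53

*Keywords.* Unconstrained optimization, BFGS method, Scaling, Nonmonotone line search, Global convergence

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

in which $f$ is continuously differentiable and possibly nonconvex. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. A quasi-Newton method for (1) keeps a positive definite matrix $B_k$ and iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k.\tag{2}$$

The matrix is updated from the vectors $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, most often by the BFGS formula.

For convex functions, the global theory of the BFGS method goes back to Powell [15] and Byrd and Nocedal [3]. Without convexity the method can fail, as shown by Dai [6], Mascarenhas [12, 13] and, for arbitrary Wolfe constants, Diao [7]. Li and Fukushima proposed two remedies. One adds a multiple of $s_k$ to $y_k$ [9], and the other skips updates with too little curvature [10].

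The steplength need not decrease $f$ at every iteration. Grippo, Lampariello and Lucidi [8] compare the trial value with the largest of several recent values, and Xiao, Sun and Wang [17] combined this search with the update of [9]. Zhang and Hager [20] use an average instead. Their condition is

$$f(x_k+\alpha_kd_k)\le C_k+\sigma\alpha_kg_k^Td_k,\tag{3}$$

where $\sigma\in(0,1)$, $C_0=f_0$, $Q_0=1$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad 0\le\eta_k\le\eta_{\max}<1.\tag{4}$$

Amini, Bahrami and Amiri [2] combined (3) with the Li–Fukushima shift $\overline C\|g_k\|^\mu$ and multiplied the last term of the update by a parameter $\tau>0$, to be selected at each iteration. Related scalings appear in [1, 4, 19]. Their main result [2, Theorem 3.6] states that

$$\liminf_{k\to\infty}\|g_k\|=0\tag{5}$$

if the initial level set is bounded and $g$ is Lipschitz continuous near it.

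Statement (5) permits nonstationary cluster points. It is the usual global conclusion for full-memory BFGS methods on nonconvex problems, from [9, 10, 17] to the recent paper [18]. The closest stronger result known to us is due to Mannel [11], who proves $\lim\|g_k\|=0$ for a limited-memory method and needs only uniform continuity of the gradient. That method rebuilds its matrix at each iteration and tests every stored pair against the current gradient. A full-memory update has no such opportunity, because a badly conditioned pair stays in the matrix once it has been used.

In this paper we show how far (5) can be improved by the choice of $\tau$ alone. No update is skipped, the matrix is never reset, and no direction is replaced. For an explicit adaptive choice of $\tau$, and for $f$ bounded below with a Lipschitz gradient on the level set, Theorem 3.6 gives

$$\lim_{k\to\infty}\min\{\|g_k\|,\|g_{k+1}\|\}=0\quad(\mu>0),\qquad\qquad\lim_{k\to\infty}\|g_k\|=0\quad(0<\mu\le1/8),$$

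together with a rate for the smallest gradient. Theorem 4.3 shows that for $\mu>1/8$, in sufficiently high dimension, no deterministic scaling rule achieves the second limit on this class of functions.

Section 2 describes the algorithm, and Section 3 proves its convergence. Section 4 establishes the sharpness of the exponent, and Section 5 concludes.

## 2. The Adaptively Scaled Modified BFGS Algorithm

Fix $\overline C>0$ and $\mu>0$. As in [2, 9], let

$$\lambda_k=\overline C\|g_k\|^\mu,\qquad t_k=\lambda_k+\max\Big\{-\frac{s_k^Ty_k}{\|s_k\|^2},0\Big\},\qquad z_k=y_k+t_ks_k.$$

If $s_k^Ty_k\ge0$, then $z_k-\lambda_ks_k=y_k$. Otherwise $z_k-\lambda_ks_k$ is the orthogonal projection of $y_k$ onto $s_k^\perp$. Hence

$$s_k^Tz_k\ge\lambda_k\|s_k\|^2,\qquad\|z_k\|\le\|y_k\|+\lambda_k\|s_k\|.\tag{6}$$

The update of [2] is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\tau_k\frac{z_kz_k^T}{s_k^Tz_k},\qquad\tau_k>0.\tag{7}$$

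This is the BFGS update for the pair $(s_k,\tau_kz_k)$. It preserves positive definiteness, and $H_k=B_k^{-1}$ satisfies

$$H_{k+1}=V_k^TH_kV_k+\frac{s_ks_k^T}{\tau_ks_k^Tz_k},\qquad V_k=I-\frac{z_ks_k^T}{s_k^Tz_k}.\tag{8}$$

Note that $V_kz_k=0$ and $V_k^Ts_k=0$. We also use the positive numbers

$$h_k=-g_k^Td_k,\qquad\delta_k=-g_k^Ts_k=\alpha_kh_k,\qquad D_k=\delta_k+t_k\|s_k\|^2.$$

The choice of $\tau_k$ is meant to prevent the iterates from travelling far at almost no decrease in $f$. Such travel can occur in one long step when $H_k$ is large. It can also occur in many steps nearly orthogonal to the gradient when $B_k$ has accumulated a large trace. We record the accumulated trace by

$$S_0=\operatorname{tr}B_0,\qquad S_{k+1}=S_k+\tau_k\frac{\|z_k\|^2}{s_k^Tz_k}.\tag{9}$$

Let $b>0$, and let $\bar\tau_k$ be any nominal value in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. Put

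$$\tau_k'=\max\big\{\bar\tau_k,\ b\|g_k\|^{2\mu}\|g_{k+1}\|\sqrt{S_k}\big\},\tag{10}$$

$$\tau_k=\begin{cases}\tau_k',&\text{if }\ \operatorname{tr}(V_k^TH_kV_k)+\dfrac{\|s_k\|^2}{\tau_k's_k^Tz_k}\le\dfrac1b,\\[3mm]\max\Big\{\tau_k',\ \dfrac{b\,s_k^Tz_k}{t_kD_k}\Big\},&\text{otherwise.}\end{cases}\tag{11}$$

**Algorithm AS-MBFGS** (Adaptively scaled modified BFGS algorithm)

**Input.** A point $x_0$, constants $\sigma,\rho\in(0,1)$ and $\overline C,\mu,b>0$, bounds $0<\tau_{\min}\le\tau_{\max}$, weights $\eta_k$ as in (4), and a symmetric matrix $B_0\succeq bI$.

**Step 0.** Initialize $C_0$, $Q_0$, $S_0$ and put $k=0$.

**Step 1.** Terminate if $g_k=0$.

**Step 2.** Put $d_k=-H_kg_k$.

**Step 3.** Let $\alpha_k$ be the largest number in $\{1,\rho,\rho^2,\dots\}$ for which (3) holds.

**Step 4.** Compute $x_{k+1}$ from (2), and $Q_{k+1}$, $C_{k+1}$ from (4).

**Step 5.** Choose $\bar\tau_k$, compute $\tau_k$ from (10) and (11), and apply (8) and (9).

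**Step 6.** Increase $k$ by one and return to Step 1.

**Remark 2.1.** This is Algorithm N-MBFGS of [2] with zero tolerance and a particular selection of $\tau$. The selection costs $O(n)$ extra operations per iteration. The nominal value may be $1$, the value $0.1$ used in [2], or Yuan's value [19] truncated to $[\tau_{\min},\tau_{\max}]$.

**Remark 2.2.** A well-behaved run is left unchanged when $b$ is small. Suppose that the run with $\tau_k=\bar\tau_k$ has bounded $B_k$ and $H_k$, and that $\|g_k\|=O(k^{-1/2})$. The last term of (7) is at most $B_{k+1}$ in the semidefinite order, so $S_k=O(k)$. For all sufficiently small $b$, depending on the run, (10) and (11) therefore return $\bar\tau_k$ at every iteration. In particular, if such a run converges superlinearly, so does the run of Algorithm AS-MBFGS.

## 3. Convergence Analysis

Let $\Omega=\{x:f(x)\le f_0\}$. Norms are Euclidean for vectors and spectral for matrices. We assume the following.

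**(A1)** $f$ is continuously differentiable on $\mathbb R^n$, and $f_{\inf}=\inf f>-\infty$.

**(A2)** There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Omega$.

Both conditions follow from the hypotheses of [2]. Throughout this section, (A1) and (A2) hold and Algorithm AS-MBFGS does not terminate, so $g_k\ne0$ for all $k$. The letter $K$ denotes positive constants, possibly different at each occurrence, that depend only on $n$, $L$, $f_0-f_{\inf}$ and the input. Constants $K_\zeta$ may also depend on $\zeta$.

The first lemma collects standard properties of the line search; compare [2, 20].

**Lemma 3.1.** *Step 3 is well defined, $f_k\le C_k\le f_0$, and*

$$\|g_k\|^2\le2L(f_0-f_{\inf}),\qquad\alpha_k\ge\min\Big\{1,\frac{2\rho(1-\sigma)}{L\|H_k\|}\Big\},\qquad\sum_{k=0}^\infty\delta_k\le\frac{f_0-f_{\inf}}{\sigma(1-\eta_{\max})}.$$

*Proof.* Let $x\in\Omega$ and $g(x)^Td<0$. Let $\alpha^*>0$ be the supremum of those $\alpha$ for which $f\le f(x)$ on the segment $[x,x+\alpha d]$. These segments lie in $\Omega$, so (A2) gives

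$$f(x+\alpha d)\le f(x)+\alpha g(x)^Td+\tfrac L2\alpha^2\|d\|^2\tag{12}$$

for all finite $\alpha\in[0,\alpha^*]$. If $\alpha^*<\infty$, then $f(x+\alpha^*d)=f(x)$, and (12) forces $\alpha^*\ge-2g(x)^Td/(L\|d\|^2)$. Thus (12) always holds up to this value of $\alpha$. Taking $d=-g(x)$ and $\alpha=1/L$ proves the gradient bound on $\Omega$.

Suppose that $f_k\le C_k\le f_0$. By (12), every positive $\alpha\le2(1-\sigma)h_k/(L\|d_k\|^2)$ satisfies (3). Since $h_k=d_k^TB_kd_k\ge\|d_k\|^2/\|H_k\|$, Step 3 terminates with the stated bound on $\alpha_k$.

By (4), $C_{k+1}$ is a convex combination of $C_k$ and $f_{k+1}$, in which $f_{k+1}$ has weight $1/Q_{k+1}\ge1-\eta_{\max}$. As $f_{k+1}\le C_k-\sigma\delta_k$, we get

$$f_{k+1}\le C_{k+1}\le C_k-\sigma(1-\eta_{\max})\delta_k.$$

Induction and summation finish the proof. ∎

Since the gradients are bounded, (6) and (A2) provide a constant $\Lambda$ with $\lambda_k\le\Lambda$ and $\|z_k\|\le\Lambda\|s_k\|$. Consequently,

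$$\|V_k\|\le\frac{2\Lambda}{\lambda_k},\qquad\frac{\|z_k\|^2}{s_k^Tz_k}\le\frac{\Lambda^2}{\lambda_k},\qquad t_k\ge\lambda_k,\qquad D_k\ge\lambda_k\|s_k\|^2.\tag{13}$$

The analysis rests on the matrix

$$G_k=H_k-\frac{d_kd_k^T}{h_k}=H_k-\frac{H_kg_kg_k^TH_k}{g_k^TH_kg_k}.$$

It satisfies $0\preceq G_k\preceq H_k$ and $G_kg_k=0$. The recursion for $H_k$ involves the oblique projection $V_k$, whose norm can be large. In the recursion for $G_k$, a symmetric contraction takes its place.

**Lemma 3.2.** *Let*

$$R_k=I-\frac{t_k}{D_k}s_ks_k^T,\qquad r_k=\sqrt{h_{k+1}}\Big(\frac{d_{k+1}}{h_{k+1}}-\frac{s_k}{D_k}\Big).$$

*Then $0\prec R_k\preceq I$ and*

$$G_{k+1}+r_kr_k^T=R_kG_kR_k+\frac{s_k^Tz_k}{\tau_kD_k^2}\,s_ks_k^T.\tag{14}$$

*Proof.* We omit the index $k$ from $s,z,t,D,V,R$ and $\tau$. The matrix $R$ has eigenvalue $\delta_k/D\in(0,1)$ along $s$ and is the identity on $s^\perp$.

Put $W=I+g_{k+1}s^T/D$. We compute $W^TH_{k+1}W$ in two ways. First, $H_{k+1}g_{k+1}=-d_{k+1}$ gives

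$$W^TH_{k+1}W=H_{k+1}-\frac{sd_{k+1}^T+d_{k+1}s^T}{D}+\frac{h_{k+1}}{D^2}ss^T=G_{k+1}+r_kr_k^T.$$

Second, $g_{k+1}=(g_k-ts)+z$ and $s^T(g_k-ts)=-D$. Hence

$$W^Ts=\frac{s^Tz}{D}s,\qquad Vg_{k+1}=g_k-ts+\frac{D}{s^Tz}z,\qquad VW=R+\frac{g_ks^T}{D}.$$

Because $V^Ts=0$, we may replace $H_k$ by $G_k$ in (8). Using $G_kg_k=0$, we obtain

$$W^TH_{k+1}W=(VW)^TG_k(VW)+\frac{(W^Ts)(W^Ts)^T}{\tau s^Tz}=RG_kR+\frac{s^Tz}{\tau D^2}ss^T.\qquad∎$$

**Lemma 3.3.** *For all $k\ge0$,*

$$G_k\preceq b^{-1}I,\qquad\|H_{k+1}\|\le K\|g_k\|^{-2\mu},\qquad\|g_k\|^{2\mu}\le K\alpha_{k+1}.$$

*Proof.* We have $G_0\preceq H_0\preceq b^{-1}I$. Suppose that $G_k\preceq b^{-1}I$. In the first case of (11), $\operatorname{tr}H_{k+1}\le b^{-1}$, so $G_{k+1}\preceq b^{-1}I$. In the second case, $\tau_k\ge b\,s_k^Tz_k/(t_kD_k)$, and (14) gives

$$G_{k+1}\preceq b^{-1}R_k^2+b^{-1}(I-R_k)\preceq b^{-1}I.$$

This proves the first assertion. By (8), with $G_k$ in place of $H_k$, and by (6) and (13),

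$$\|H_{k+1}\|\le\frac{4\Lambda^2}{b\lambda_k^2}+\frac1{\tau_{\min}\lambda_k}\le K\|g_k\|^{-2\mu}.$$

The last assertion now follows from Lemma 3.1 and the boundedness of $\{g_k\}$. ∎

The next lemma adapts the trace argument of [3, 15] to scaling parameters that depend on the accumulated trace.

**Lemma 3.4.** *Let $w_j=\|g_j\|^\mu\|g_{j+1}\|$. For $0\le i<k$,*

$$\Big(\sum_{j=i}^{k-1}w_j\Big)^2\le K\Big(S_i+\sum_{j=i}^{k-1}\|g_j\|^{-2\mu}\Big).\tag{15}$$

*Proof.* Put $M_j=\|g_j\|^2/h_j=\|B_js_j\|^2/(s_j^TB_js_j)$. Taking traces in (7) shows that $\operatorname{tr}B_k=S_k-\sum_{j<k}M_j$. Since $M_k\le\operatorname{tr}B_k$,

$$\sum_{j=0}^kM_j\le S_k.\tag{16}$$

Lemma 3.3 gives

$$w_j^2=\|g_j\|^{2\mu}h_{j+1}M_{j+1}\le K\delta_{j+1}M_{j+1}.\tag{17}$$

Bound $\tau_j$ by the sum of its three possible values in (10) and (11). By (9), (13), (17) and the arithmetic-geometric mean inequality,

$$\begin{aligned}S_{j+1}-S_j&\le\Big(\tau_{\max}+b\|g_j\|^{2\mu}\|g_{j+1}\|\sqrt{S_j}\Big)\frac{\Lambda^2}{\lambda_j}+\frac{b\Lambda^2}{\lambda_j^2}\\&\le K\|g_j\|^{-2\mu}+Kw_j\sqrt{S_j}\\&\le K\|g_j\|^{-2\mu}+\tfrac12M_{j+1}+K\delta_{j+1}S_j.\end{aligned}$$

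Sum over $i\le j<k$ and use (16) to absorb the terms $\frac12M_{j+1}$ into the left side. This yields

$$S_k\le A_k+K\sum_{j=i}^{k-1}\delta_{j+1}S_j,\qquad A_k=2S_i+K\sum_{j=i}^{k-1}\|g_j\|^{-2\mu}.$$

The inequality holds for every $k\ge i$, and $A_k$ is nondecreasing. The discrete Gronwall inequality and Lemma 3.1 therefore give

$$S_k\le A_k\prod_{j=i}^{k-1}(1+K\delta_{j+1})\le KA_k.$$

Finally, (16), (17) and the Cauchy–Schwarz inequality imply

$$\Big(\sum_{j=i}^{k-1}w_j\Big)^2\le KS_k\sum_{j=0}^\infty\delta_j\le KA_k.\qquad∎$$

We can now bound the distance travelled while the gradient stays away from zero. The bound does not depend on the number of steps or on how small earlier gradients were.

**Lemma 3.5.** *Let $\zeta>0$ and $0\le i<k$. If $\|g_j\|\ge\zeta$ for $i\le j\le k$, then*

$$\Big(\sum_{j=i+1}^k\|s_j\|\Big)^2\le K_\zeta\sum_{j=i+1}^k\delta_j.$$

*Proof.* By (15), $(k-i)^2\le K_\zeta(S_i+k-i)$. Since $S_i\ge S_0>0$, this implies $k-i\le K_\zeta\sqrt{S_i}$. By (10), $\tau_j\ge b\zeta^{1+2\mu}\sqrt{S_i}$ for $i\le j<k$. Hence

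$$\sum_{j=i}^{k-1}\frac1{\tau_j}\le K_\zeta.\tag{18}$$

Take traces in (14). Since $\operatorname{tr}(R_jG_jR_j)\le\operatorname{tr}G_j$, the bounds (13) give

$$\|r_j\|^2\le\operatorname{tr}G_j-\operatorname{tr}G_{j+1}+\frac{\Lambda}{\tau_j\lambda_j^2}.$$

As $\operatorname{tr}G_i\le n/b$, summation and (18) show that

$$\sum_{j=i}^{k-1}\|r_j\|^2\le K_\zeta.\tag{19}$$

Fix $j$ with $i\le j<k$, and put $p=d_{j+1}/\sqrt{h_{j+1}}$. Then $p^TB_{j+1}p=1$, so (7) implies $\tau_j(z_j^Tp)^2\le s_j^Tz_j$. The vectors $p$ and $r_j$ differ by a multiple of $s_j$, so

$$V_j^Tr_j=V_j^Tp=p-\frac{z_j^Tp}{s_j^Tz_j}s_j.$$

It follows that

$$\frac{\|d_{j+1}\|^2}{h_{j+1}}=\|p\|^2\le2\|V_j\|^2\|r_j\|^2+\frac2{\tau_j\lambda_j}.$$

By (13), (18) and (19), we conclude that $\sum_{j=i+1}^k\|d_j\|^2/h_j\le K_\zeta$. Since $\alpha_j\le1$, we also have $\|s_j\|^2\le\delta_j\|d_j\|^2/h_j$. The Cauchy–Schwarz inequality completes the proof. ∎

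The main theorem follows. In part (ii), Lemma 3.5 makes available the two-level argument familiar from trust-region theory [5].

**Theorem 3.6.** *Let (A1) and (A2) hold, and let Algorithm AS-MBFGS generate an infinite sequence $\{x_k\}$.*

*(i) For every $\mu>0$ and $k\ge1$,*

$$\min_{0\le j\le k}\|g_j\|\le Kk^{-1/(2+4\mu)}.$$

*(ii) For every $\mu>0$,*

$$\lim_{k\to\infty}\min\{\|g_k\|,\|g_{k+1}\|\}=0.$$

*(iii) If $0<\mu\le1/8$, then*

$$\lim_{k\to\infty}\|g_k\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\|s_k\|=0.$$

*In this case every cluster point is stationary. If one cluster point is an isolated stationary point, then the whole sequence converges to it.*

*Proof.* (i) Let $\varepsilon=\min_{j\le k}\|g_j\|$. Since $\varepsilon$ is bounded above, (15) with $i=0$ gives

$$k^2\varepsilon^{2+2\mu}\le K(S_0+k\varepsilon^{-2\mu})\le Kk\varepsilon^{-2\mu}.$$

This proves (i). As no $g_k$ vanishes, it also proves (5).

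(ii) Suppose that, for some $\zeta>0$, infinitely many indices $i$ satisfy $\|g_i\|\ge2\zeta$ and $\|g_{i+1}\|\ge2\zeta$. For such an $i$, let $k+1$ be the first index after $i+1$ with $\|g_{k+1}\|<\zeta$. It exists by (5). Lemma 3.5 applies to $i$ and $k$, and so

$$\zeta^2\le\|g_{i+1}-g_{k+1}\|^2\le L^2\Big(\sum_{j=i+1}^k\|s_j\|\Big)^2\le K_\zeta\sum_{j>i}\delta_j.$$

The right side tends to zero as $i\to\infty$, which is a contradiction.

(iii) Since $2\mu\le1/4$ and the gradients are bounded, Lemma 3.3 gives

$$\|s_{k+1}\|\le\|H_{k+1}\|\,\|g_{k+1}\|\le K\|g_k\|^{-1/4}\|g_{k+1}\|.\tag{20}$$

Hence, for a fixed constant $K_1$,

$$\|g_{k+2}\|\le\|g_{k+1}\|+L\|s_{k+1}\|\le K_1\|g_k\|^{-1/4}\|g_{k+1}\|.$$

With $\gamma_k=\|g_{k+1}\|/\|g_k\|^{1/2}$, this reads $\gamma_{k+1}\le K_1\gamma_k^{1/2}$. By induction, $\gamma_k\le\bar\gamma:=\max\{\gamma_0,K_1^2\}$, that is,

$$\|g_{k+1}\|\le\bar\gamma\|g_k\|^{1/2}\qquad\text{for all }k.\tag{21}$$

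Let $\varepsilon_k=\min\{\|g_k\|,\|g_{k+1}\|\}$. By (21), $\|g_{k+1}\|\le\max\{\varepsilon_k,\bar\gamma\varepsilon_k^{1/2}\}$, which tends to zero by (ii). Then (20) and (21) give $\|s_{k+1}\|\le K\bar\gamma\|g_k\|^{1/4}\to0$.

Cluster points are stationary by continuity of $g$. Suppose that $x^*$ is a cluster point but not the limit of $\{x_k\}$. Since $s_k\to0$, the sequence visits the compact set $\{x:r\le\|x-x^*\|\le2r\}$ infinitely often for every small $r>0$. Each of these sets then contains a stationary point, so $x^*$ is not isolated. ∎

## 4. Sharpness of the Exponent

A *scaling rule* is any deterministic prescription that returns $\tau_k>0$ from the input and the data computed so far. These data are the iterates and trial points, their function values, and $g_0,\dots,g_{k+1}$. No continuity or boundedness is required. If a rule is undefined on some data, we extend it arbitrarily.

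We show that for $\mu>1/8$ no such rule can replace (10) and (11) so as to give $\lim\|g_k\|=0$ in all dimensions. The data are chosen in response to the rule, as in the resisting oracles of [14]. A function is then obtained by Whitney extension, a device used for BFGS counterexamples in [13]. We need the following form of the extension theorem [16, Chapter VI, Theorem 4].

*Let $F\subset\mathbb R^n$ be closed, and let $\varphi:F\to\mathbb R$ and $\psi:F\to\mathbb R^n$ be bounded. Suppose that, for some $M$ and all $x,x'\in F$,*

$$|\varphi(x)-\varphi(x')-\psi(x')^T(x-x')|\le M\|x-x'\|^2,\qquad\|\psi(x)-\psi(x')\|\le M\|x-x'\|.\tag{22}$$

*Then there is a bounded function $f$ on $\mathbb R^n$ with Lipschitz gradient such that $f=\varphi$ and $\nabla f=\psi$ on $F$.*

Write $u_k=d_k/\|d_k\|$. The first lemma describes a new gradient that lengthens the next direction, whatever the value of $\tau_k$.

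**Lemma 4.1.** *Let $v$ be a unit vector orthogonal to $u_k$ and $H_ku_k$, and let $a>0$, $a'\ge0$. Put*

$$P=I-u_ku_k^T,\qquad\beta=\frac{a'-u_k^Tg_k}{\lambda_k\|s_k\|}>0,\qquad\omega=\frac{\lambda_k\|s_k\|}{a},$$

*and suppose that*

$$g_{k+1}=g_k+av-a'u_k-\frac{Pg_k}{1+\beta}.\tag{23}$$

*Then, for every $\tau_k>0$,*

$$d_{k+1}=(1+\beta)a\Big(\frac{v^TH_kv}{\omega}u_k-H_kv\Big)+\frac\beta{\tau_k}s_k.\tag{24}$$

*Proof.* Since $s_k^Ty_k=-a'\|s_k\|\le0$, we have

$$z_k=av-\frac{Pg_k}{1+\beta}+\lambda_ks_k,\qquad s_k^Tz_k=\lambda_k\|s_k\|^2,\qquad s_k^Tg_{k+1}=-\beta s_k^Tz_k.$$

Therefore $V_kg_{k+1}=g_{k+1}+\beta z_k=(1+\beta)av$. Also, $u_k^TH_kv=0$ and $g_k^TH_kv=-d_k^Tv=0$. Thus $z_k^TH_kv=a\,v^TH_kv$, and

$$V_k^TH_kv=H_kv-\omega^{-1}(v^TH_kv)u_k.$$

Substituting into $d_{k+1}=-H_{k+1}g_{k+1}$ and using (8) gives (24). ∎

Now let $\mu>1/8$, and fix a scaling rule and a unit vector $e$. Set

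$$N=2+\Big\lfloor\frac1{\sqrt{8\mu}-1}\Big\rfloor,\quad\kappa=\frac{\min\{\mu,1\}}2,\quad\ell_0=\min\Big\{1,\frac1{2^{\mu+3}\overline C}\Big\},\quad\ell_1=\frac{(1-\rho)\ell_0}{2N},\tag{25}$$

and suppose that $n\ge2N+6$.

We prescribe the steplengths $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ and the gradients. The quantities $\tau_k$, $H_k$ and $d_k$ are then computed by the rule and the algorithm. The iterates receive the values

$$f_0=0,\qquad f_{k+1}=f_k-\delta_k.$$

The points $x_k+\rho^jd_k$ with $\alpha_k<\rho^j\le1$ are called the *rejected points* of step $k$. They receive the value $1$ and the gradient $0$.

The construction proceeds in cycles. A cycle starts at an index $m$ for which $x_m$ is known and $g_m$ has not yet been chosen. Either $m=0$, or

$$\|s_{m-1}\|\le\ell_0\quad\text{and}\quad\|g_{m-1}-v\|\le\tfrac18\ \text{ for some unit vector }v\perp e.\tag{26}$$

Each cycle has its own small parameter $\varepsilon>0$. Limits and order symbols below refer to $\varepsilon\to0$ with all earlier cycles fixed. The letter $c$ denotes positive constants independent of $\varepsilon$ and of the values returned by the rule in the current cycle.

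*The first gradient.* We take $g_m=\varepsilon w$, where $w$ is defined as follows. If $m=0$, put $\bar H=H_0$, $\bar u=e$ and $w=-B_0e$. Then $d_0=\varepsilon\bar u$.

If $m>0$, put $\bar H=H_{m-1}$ and $\bar z=\lambda_{m-1}s_{m-1}-g_{m-1}$. By (25) and (26), $\|\bar z+v\|\le1/4$, so $|e^T\bar z|\le\|\bar z\|/3$. Let $\bar u$ be the normalized projection of $e$ onto $\bar z^\perp$. Define

$$w=-B_{m-1}(\bar u-\xi s_{m-1}),$$

with $\xi$ chosen so that $w\perp s_{m-1}$. Here $w\ne0$, because $\bar z^T\bar u=0<\bar z^Ts_{m-1}$. We have $s_{m-1}^Ty_{m-1}=\delta_{m-1}>0$, so $z_{m-1}=\bar z+\varepsilon w$. By (8), $d_m=\varepsilon V_{m-1}^T\bar u$, independently of $\tau_{m-1}$.

In both cases $\bar H$, $\bar u$ and $w$ do not depend on $\varepsilon$, and

$$d_m=\varepsilon\bar u+O(\varepsilon^2),\qquad e^T\bar u\ge\sqrt8/3.\tag{27}$$

*The steps.* For $m\le k\le m+N$, the matrix $H_k-\bar H$ has rank at most $2(N+1)$. Since $n\ge2N+6$, its kernel contains a unit vector $v_k$ orthogonal to $e$, $u_k$ and $H_ku_k$. Let

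$$\Gamma_k=\frac6{1-\rho}+2\max_x\|x-x_k\|,$$

where $x$ runs over the iterates and rejected points produced so far. There are two cases.

* If $\|d_k\|<\Gamma_k$, take a *short step*. Choose the largest $\alpha_k$ with $\|s_k\|\le\ell_1$. Define $g_{k+1}$ by (23) with $v=v_k$ and $a=a'=a_k:=\min\{\|s_k\|,\|g_k\|^\kappa\}$.
* If $\|d_k\|\ge\Gamma_k$, take a *long step*. Choose $\alpha_k$ with $\Gamma_k\le\|s_k\|<\Gamma_k/\rho$. Define $g_{k+1}$ by (23) with $v=v_k$, $a=1$ and $a'=0$. Then take a *closing step*, with the largest $\alpha_{k+1}$ such that $\|s_{k+1}\|\le\ell_0$. The next cycle starts at $k+2$.

**Lemma 4.2.** *For all sufficiently small $\varepsilon$, the cycle has the following properties.*

*(a) It has at most $N$ short steps. They satisfy $\|y_k\|\le3\|s_k\|$, and only the last of them can have rejected points.*

*(b) Every step satisfies $e^Ts_k\ge\|s_k\|/2$ and $0<\|g_k\|\le2$.*

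*(c) The closing step is longer than $\rho\ell_0$, and (26) holds for the next cycle.*

*Moreover, the sum of the $\delta_k$ over the cycle tends to zero with $\varepsilon$.*

*Proof.* Let $\beta_k$ and $\omega_k$ be the numbers of Lemma 4.1 at a short or long step $k\le m+N$. The vector $H_kv_k=\bar Hv_k$ is bounded and orthogonal to $u_k$, and $v_k^T\bar Hv_k\ge c$. Hence (24) gives

$$\|d_{k+1}\|\ge\frac{c(1+\beta_k)a}{\omega_k},\qquad\|u_{k+1}-u_k\|=O(\omega_k).\tag{28}$$

We claim that, if $k\le m+N$ and the steps $m,\dots,k-1$ are short, then

$$0<\|g_k\|\to0,\qquad\|g_k\|=O(\|d_k\|),\qquad u_k\to\bar u,\qquad\Gamma_k=O(1).\tag{29}$$

For $k=m$ this follows from (27). Suppose that (29) holds and step $k$ is short. Since $\|s_k\|\ge\min\{\|d_k\|,\rho\ell_1\}$ and $\kappa<1$, we have $\|g_k\|=O(a_k)$. Since $\|s_k\|\le1$ and $\kappa<\mu$,

$$\omega_k\le\max\{\lambda_k,\overline C\|g_k\|^{\mu-\kappa}\}\to0.$$

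Also, $\beta_k\ge1/\omega_k$ and $u_k^Tg_{k+1}\le-a_k$. From (23) and (28) we obtain

$$a_k\le\|g_{k+1}\|=O(a_k),\qquad\|d_{k+1}\|\ge\frac{c\,a_k}{\omega_k^2},\qquad\|y_k\|\le2a_k+\omega_k\|g_k\|\le3\|s_k\|.\tag{30}$$

Here $a_k\to0$, and all points produced by step $k$ lie within distance $\Gamma_k$ of $x_k$. Thus (29) holds at $k+1$, and the claim follows.

Call a short step *saturated* if $\|s_k\|\ge\|g_k\|^\kappa$. After a saturated step, (30) gives

$$\|d_{k+1}\|\ge c\|g_k\|^{3\kappa-2\mu}\to\infty,$$

so the next step is long. A short step with rejected points has length greater than $\rho\ell_1$ and is therefore saturated when $\varepsilon$ is small.

To prove (a), it remains to exclude that the steps $m,\dots,m+N-1$ are all short and unsaturated along some sequence $\varepsilon\to0$. In that event, $a_k=\|s_k\|=\|d_k\|$ and $\omega_k=\lambda_k$ at these steps. Put $\nu_k=-\log\|g_k\|$, so that $\nu_k\to\infty$ for $m\le k\le m+N$. From $\|g_m\|=O(a_m)$ and (30),

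$$\nu_{m+1}\le\nu_m+O(1),\qquad\nu_{k+2}\le\nu_{k+1}-2\mu\nu_k+O(1)\quad(m\le k\le m+N-2).$$

The positive ratios $\theta_k=\nu_{k+1}/\nu_k$ thus satisfy $\theta_m\le1+o(1)$ and

$$\theta_{k+1}\le1-\frac{2\mu}{\theta_k}+o(1)\le\theta_k-\big(\sqrt{8\mu}-1\big)+o(1),$$

where we used $\theta+2\mu/\theta\ge\sqrt{8\mu}$. Hence

$$0<\theta_{m+N-1}\le1-(N-1)\big(\sqrt{8\mu}-1\big)+o(1).$$

This contradicts the choice of $N$ and proves (a).

Let $k\le m+N$ be the long step. By (29), $6\le\|s_k\|=O(1)$ and $\omega_k=\lambda_k\|s_k\|\to0$. By (23) and (28),

$$\|g_{k+1}-v_k\|\le\|g_k\|\to0,\qquad\|d_{k+1}\|\to\infty,\qquad\|u_{k+1}-u_k\|\to0.$$

Together with (27) and (29), these relations give (b) and (c).

At the short and long steps, $\delta_j\le\|g_j\|\|s_j\|\to0$. At the closing step, $\delta_{k+1}\le|g_{k+1}^Tu_{k+1}|\to0$, because $v_k\perp u_k$. ∎

**Theorem 4.3.** *Let $\mu>1/8$ and $n\ge2N+6$, with $N$ as in (25). Fix $x_0$, a symmetric positive definite $B_0$, the parameters $\overline C,\sigma,\rho,\{\eta_k\}$, and any scaling rule to be used in Step 5. Then there is a bounded function $f:\mathbb R^n\to\mathbb R$ with globally Lipschitz gradient on which the algorithm does not terminate and*

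$$\limsup_{k\to\infty}\|g_k\|\ge7/8.$$

*Proof.* Concatenate infinitely many cycles. In cycle $J=1,2,\dots$, take $\varepsilon$ so small that Lemma 4.2 applies and the sum of the $\delta_k$ is at most $2^{-J}$. Then $-1\le f_k\le0$, and (26) shows that $\|g_k\|\ge7/8$ infinitely often.

Let $F$ consist of all iterates and rejected points. Every step points in a direction along which $e^Tx$ increases, and each long step increases $e^Tx$ by at least $3$. Each cycle produces finitely many points. Hence every bounded set contains finitely many points of $F$, and $F$ is closed. We verify (22) for each type of pair.

*Two iterates.* By Lemma 4.2, $\|y_j\|\le L_0\|s_j\|$ for all $j$, where $L_0=4/(\rho\ell_0)$. For $i<k$, part (b) gives $\sum_{j=i}^{k-1}\|s_j\|\le2\|x_k-x_i\|$. Hence $\|g_j-g_l\|\le2L_0\|x_k-x_i\|$ whenever $i\le j,l\le k$. For $l\in\{i,k\}$, it follows that

$$|f_k-f_i-g_l^T(x_k-x_i)|=\Big|\sum_{j=i}^{k-1}(g_j-g_l)^Ts_j\Big|\le4L_0\|x_k-x_i\|^2.$$

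*Two rejected points.* Both left sides in (22) vanish.

*An iterate and a rejected point.* The data are bounded, so it suffices to bound the distance between such points from below by a positive constant. Let $x$ be a rejected point of step $k$. Then $x=x_{k+1}+\xi s_k$ with $\xi\ge1/\rho-1$, and $\|s_k\|>\rho\ell_1$. For $j\le k+1$,

$$e^T(x-x_j)\ge(1-\rho)\ell_1/2.$$

Let $l>k$ be the first long step after step $k$. For $j>l$,

$$e^T(x_j-x)\ge\Gamma_l/2-\|x-x_l\|\ge3.$$

For the remaining indices $k+2\le j\le l$, there are three cases.

* If step $k$ is short, then $l=k+1$ by Lemma 4.2(a), and there are no such indices.
* If step $k$ is long, then $\|x-x_{k+1}\|\ge6$, while $\|x_j-x_{k+1}\|\le\ell_0+N\ell_1\le2$.
* If step $k$ is closing, then $\|x-x_{k+1}\|\ge(1-\rho)\ell_0=2N\ell_1$, while $\|x_j-x_{k+1}\|\le N\ell_1$.

Thus (22) holds. The extension theorem gives a bounded $f$ with Lipschitz gradient that matches all the data.

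It remains to check the line search. The values $f_k$ decrease from $f_0=0$, so (4) gives $f_k\le C_k\le0$. Every rejected point has value $1$ and violates (3). The prescribed step satisfies (3), since

$$f_{k+1}=f_k-\delta_k\le C_k-\sigma\delta_k.$$

By induction, the algorithm applied to $f$ reproduces the constructed data. ∎

**Remark 4.4.** For $\mu>1/2$ we have $N=2$, so Theorem 4.3 applies for all $n\ge10$. This includes the exponent $\mu=4$ chosen in [2].

## 5. Conclusions

The scaling parameter in the algorithm of Amini, Bahrami and Amiri is enough to strengthen its convergence theorem. For functions that are bounded below and have a Lipschitz gradient on the level set, the choice (10), (11) drives the smaller of any two consecutive gradients to zero for every $\mu>0$. It drives the whole gradient sequence to zero when $\mu\le1/8$. Over this class of functions, a scaling rule with the latter property exists in every dimension if and only if $\mu\le1/8$.

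The positive results concern the adaptive choice of $\tau$, and we make no corresponding claim for a constant $\tau$. The functions of Section 4 have unbounded level sets, so we have not determined the threshold for bounded level sets or for a fixed dimension. The numerical performance of the rule has not been tested.

## References

[1] M. Al-Baali and H. Khalfan, A combined class of self-scaling and modified quasi-Newton methods. Comput. Optim. Appl. 52 (2012) 393–408.

[2] K. Amini, S. Bahrami and S. Amiri, A nonmonotone modified BFGS algorithm for nonconvex unconstrained optimization problems. Filomat 30(5) (2016) 1283–1296.

[3] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26 (1989) 727–739.

[4] W.Y. Cheng and D.H. Li, Spectral scaling BFGS method. J. Optim. Theory Appl. 146 (2010) 305–319.

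[5] A.R. Conn, N.I.M. Gould and Ph.L. Toint, Trust-Region Methods. SIAM, Philadelphia, 2000.

[6] Y.H. Dai, Convergence properties of the BFGS algorithm. SIAM J. Optim. 13 (2002) 693–701.

[7] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026).

[8] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. 23 (1986) 707–716.

[9] D.H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization. J. Comput. Appl. Math. 129 (2001) 15–35.

[10] D.H. Li and M. Fukushima, On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. SIAM J. Optim. 11 (2001) 1054–1064.

[11] F. Mannel, A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805 (2024).

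[12] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions. Math. Program. 99 (2004) 49–61.

[13] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods. Math. Program. 147 (2014) 253–276.

[14] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

[15] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings 9 (1976) 53–72.

[16] E.M. Stein, Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton, 1970.

[17] Y. Xiao, H. Sun and Z. Wang, A globally convergent BFGS method with nonmonotone line search for non-convex minimization. J. Comput. Appl. Math. 230 (2009) 95–106.

[18] Y. Yang, An arc-search BFGS algorithm for unconstrained nonlinear optimization problems. arXiv:2606.01506 (2026).

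[19] Y. Yuan, A modified BFGS algorithm for unconstrained optimization. IMA J. Numer. Anal. 11 (1991) 325–332.

[20] H. Zhang and W.W. Hager, A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. 14 (2004) 1043–1056.
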